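# The path length needed to count the clusters of a Block Markov Chain with many clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must one observe a Block Markov Chain on $n$ states to determine its number of clusters $K$? Existing guarantees keep $K$ and the model parameters fixed as $n\to\infty$. We give minimax bounds for all $K$ up to $n$, with explicit dependence on the separation between clusters, the mixing time, and the error probability. For balanced, well-separated clusters and fast mixing, the answer is $n+n^{1/3}K^{4/3}$ up to logarithmic factors. Beyond $K\approx\sqrt n$, clusters can thus be counted from far fewer transitions than the cluster transition matrix has entries. The mixing time enters only additively. Our bounds match up to constants for exact recovery with unknown $K$, and up to a factor of order at most $(\ln K)^{1/3}$ for counting. The estimator searches over partitions and takes only a confidence level as input.

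**Keywords:** Block Markov Chains, number of clusters, minimax rates, distribution testing.

## 1 Introduction

To group the states of a sequential process, one must decide how many groups to look for. Van Vuren, Cronk and Sanders [1] studied this question for Block Markov Chains (BMCs), in which the probability of a transition depends only on the clusters of the two states involved. They proved that a spectral method finds the number of clusters from a trajectory of length $\omega(n)$, provided that everything except the number of states $n$ is held fixed.

Their simulations show that the quantities held fixed matter a great deal. Accuracy deteriorates when clusters are numerous, similar, or of uneven size, and when the chain mixes slowly. This raises the question of how much of that difficulty is inherent in the problem. We answer it with a finite-sample guarantee that is explicit in all these quantities, and with lower bounds that hold for every estimator.

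### 1.1 Main results

Consider BMCs with at most $K$ clusters, each of size $\Omega(n/K)$, in which every state has stationary probability $\Omega(1/n)$. Suppose that the clusters are $\varepsilon$-separated and that the mixing time is at most $T$. We show in Theorem 4.1 that a path length of order

$$
\frac{n\ln K}{\varepsilon^2}+\frac{K\sqrt{n\ln K}}{\varepsilon^2}+\frac{K^{4/3}(n\ln K)^{1/3}}{\varepsilon^{4/3}}+TK\ln K \tag{1}
$$

suffices to count the clusters. Every term is necessary, except possibly for the factor $(\ln K)^{1/3}$ in the third. Replacing $n\ln K$ by $n\ln n$ gives, up to absolute constants, the optimal path length for recovering the entire partition without knowing $K$ (Theorem 4.2).

For fixed $\varepsilon,T$ and $K=n^\kappa$, the optimal path length is therefore

$$n^{\max\{1,\,(1+4\kappa)/3\}+o(1)} .$$

There is a transition at $\kappa=1/2$. Below it, additional clusters cost only a logarithmic factor. Above it, the optimal length is $o(K^2)$, so the clusters can be counted and recovered although almost no pair of clusters has been seen in a transition. Moreover, slow mixing costs nothing as long as $T\le n/(K\varepsilon^2)$.

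The upper bounds come from one estimator, whose guarantee (Theorem 3.2) allows arbitrary cluster sizes and any rank or zero pattern of the transition matrix. It returns the largest number of parts among partitions that pass a check on held-out data. The check takes polynomial time and yields a lower confidence bound on $K$ for every BMC and every path length (Proposition 3.1). The search over partitions is exhaustive, so our results concern statistical rather than computational limits.

### 1.2 Overview of related literature

**Clustering in BMCs.** Sanders, Proutière and Yun [2] established recovery guarantees for a known, fixed $K$, and [1] removed the need to know it. Zhang and Wang [3] give nonasymptotic spectral guarantees that depend on the smallest nonzero singular value. Huang et al. [4] proved a linear lower bound for testing hidden Markov models with two hidden states. We are not aware of published minimax results for counting a growing number of clusters in a BMC.

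**Block models for graphs and matrices.** Jin et al. [5] study optimal estimation of the number of communities in networks. The factor $\ln K$ in (1) is analogous to the detection threshold that Banks et al. [6] obtained by the second moment method. The first two terms correspond, up to logarithms, to the separation condition for Gaussian biclustering of Even, Giraud and Verzelen [7]. The third term has no counterpart there. It arises because the noise level of a transition count depends on an unknown transition probability.

**Distribution testing.** The exponents in (1) are familiar from closeness testing [8, 9]. Indeed, the first three terms equal the sample complexity found in [10] for an alphabet of size $K^2$ and error probability $K^{-n}$. Kumar, Pote and Scarlett [12] found similar regimes when clustering distributions on a known alphabet into a constant number of groups. In a BMC, the relevant alphabet is the unknown partition itself.

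We borrow two ideas from this literature. Our sign classifier is essentially that of Gerber, Han and Polyanskiy, and Lemma A.1 is a fixed-sample version of [11, Proposition 2]. One of our lower bounds hides light symbols among heavy ones, as in [8, 9]. The idea of one-sided inference on a number of components goes back at least to Donoho [13].

## 2 Preliminaries

### 2.1 Block Markov Chains

Let $\sigma:[n]\to[K]$ be surjective, with clusters $\mathcal V_i=\sigma^{-1}(i)$ and fractions $\alpha_i=|\mathcal V_i|/n$. Let $p$ be an irreducible stochastic matrix on $[K]$ with stationary distribution $\pi$. The BMC has transition matrix and stationary distribution

$$P_{x,y}=\frac{p_{\sigma(x),\sigma(y)}}{|\mathcal V_{\sigma(y)}|},\qquad \Pi_x=\frac{\pi_{\sigma(x)}}{|\mathcal V_{\sigma(x)}|}.$$

We observe a stationary trajectory $X_0,\dots,X_\ell$ and write $Y_t=\sigma(X_t)$. Put $\pi_*=\min_i\pi_i$, $\Pi_*=\min_x\Pi_x$, and

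$$t_{\rm mix}=\inf\{t\ge1:\max_x d_{\rm TV}(P^t_{x,\cdot},\Pi)\le1/4\}.$$

We use three elementary facts.

- **(F1)** Given the sequence $(Y_t)$, the $X_t$ are independent and uniform on $\mathcal V_{Y_t}$.
- **(F2)** A Markov chain can be generated from independent *stacks*, one per state. Each stack holds i.i.d. successors, and one is used per visit.
- **(F3)** The reversed trajectory is a stationary BMC with the same clusters and with cluster transition matrix $p^*_{i,j}=\pi_jp_{j,i}/\pi_i$.

### 2.2 Separation between clusters

Two clusters can differ in where the chain goes next, where it came from, or how often their states are visited. With $r_i=\pi_i/\alpha_i$, and with $p_i,p_i^*$ denoting rows, define

$$\Delta=\min_{i\ne j}\max\Big\{\|p_i-p_j\|_1,\ \|p_i^*-p_j^*\|_1,\ \frac{|r_i-r_j|}{r_i+r_j}\Big\},$$

and set $\Delta=2$ if $K=1$. The information quantity of [1, 2] can be written as

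$$I(\alpha,p)=\min_{i\neq j}\Big\{r_i\,{\rm KL}(p_i\|p_j)+r_i\,{\rm KL}(p_i^*\|p_j^*)+r_i\ln\frac{r_i}{r_j}+r_j-r_i\Big\}.$$

Hence $\Delta>0$ if and only if $I(\alpha,p)>0$. We work with $\Delta$ because an arbitrarily rare transition can make a KL divergence infinite.

### 2.3 Notation

A partition with $K$ parts *misclassifies* $s$ states if its best relabeling disagrees with $\sigma$ on $s$ states. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 3 The algorithm

Fix $\delta\in(0,1)$ and assume that $\ell=2h$ is even, discarding one step if necessary. Step 1 asks whether a candidate partition helps to tell two states apart. Step 2 finds a partition with as many parts as possible that does so for almost all states.

### 3.1 Step 1: Distinguishing two states using a candidate partition

Let $\tau:[n]\to[k]$ be a partition with parts $\mathcal W_1,\dots,\mathcal W_k$. From the first half of the trajectory, compute

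$$M_a=|\{0\le t<h:X_t\in\mathcal W_a\}|,\qquad d=\Big\lfloor\min_a\frac{M_a}{6|\mathcal W_a|}\Big\rfloor .$$

If $d\ge1$, let $D$ be the largest power of two not exceeding $\min_aM_a$. Let $A_{a,z}$ count how many of the first $D$ transitions out of $\mathcal W_a$ end in $\mathcal W_z$, and define the classifiers

$$f_{a,b}(z)=\operatorname{sign}(A_{a,z}-A_{b,z})\in\{-1,0,1\}.$$

Let $Z_{x,1},Z_{x,2},\dots$ be the destinations of the transitions out of state $x$ at times $h\le t<\ell$. Finally, let $N_x=|\{1\le t\le\ell:X_t=x\}|$.

> **Algorithm 1.** Given $\tau$, a level $L$, and states $x\in\mathcal W_a$, $y\in\mathcal W_b$ with $a\ne b$, run three tests.
>
> 1. The *forward test* succeeds if $d\ge1$, both states have at least $d$ recorded destinations, and
> $$\sum_{s=1}^d\big[f_{a,b}(\tau(Z_{x,s}))-f_{a,b}(\tau(Z_{y,s}))\big]\ge2\sqrt{dL}. \tag{2}$$
> 2. The *backward test* is the forward test computed from the reversed trajectory.
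> 3. The *frequency test* succeeds if $(N_x-N_y)^2>2L(N_x+N_y)$.
>
> Declare the pair $\{x,y\}$ *confused* if no test succeeds.

### 3.2 Step 2: Selecting a certified partition

For $m\in[n]$, let

$$L_m=48\ln\frac{en}{m}+\frac{12}{m}\ln\frac1\delta .$$

Call $\tau$ *$m$-certified* if all its parts have at least $m$ states and, at level $L_m$, every family of disjoint confused pairs has at most $m/4$ members. This can be checked by computing a maximum matching. The partition with one part is always certified.

> **Algorithm 2.** Among all $(\tau,m)$ such that $\tau$ is $m$-certified, maximize the number of parts and then minimize $m$. Return this partition $\hat\sigma$ and its number of parts $\hat K$.

#### 3.2.1 Protection against overestimation

We prove the following in Appendix A.2.

**Proposition 3.1.** *For every BMC and every $\ell$, the following holds with probability at least $1-\delta$. For all $m$, every $m$-certified partition with at least $K$ parts has exactly $K$ parts and misclassifies fewer than $m$ states. In particular, $\mathbb P[\hat K>K]\le\delta$.*

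The reason is that a partition at distance $s$ from the truth must produce of order $s$ independent false positives. Each has probability at most $2e^{-L_m}$, which outweighs the number of such partitions.

#### 3.2.2 Consistency result

Define

$$\rho=\frac{\ell\pi_*}{K},\qquad g=\min\{\Delta,\ \Delta^2\sqrt\rho,\ \Delta^2\rho\},\qquad J=\ell\,\Pi_*\,g^2 .$$

Up to constants, $g$ bounds the advantage of the trained classifiers from below, and $J$ bounds the error exponent for a single state from below. We prove the following in Appendix A.3.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that the following holds. Let $1\le m\le\min_i|\mathcal V_i|$, and suppose that*

$$J\ge C_0L_m\qquad\text{and}\qquad \ell\ge C_0\,\frac{t_{\rm mix}}{\pi_*}\ln\frac{eK}{\delta}. \tag{3}$$

*Then, with probability at least $1-2\delta$, we have $\hat K=K$ and $\hat\sigma$ misclassifies fewer than $m$ states.*

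### 3.3 Discussion

#### 3.3.1 Fixed parameters

Fix $(\alpha,p)$ as in [1], with $p$ aperiodic and $I(\alpha,p)>0$, and take $\delta=1/n$. Theorem 3.2 then gives consistency once $\ell/n$ exceeds a constant depending on $(\alpha,p)$, whereas [1] requires $\ell/n\to\infty$. The misclassified fraction is exponentially small in $\ell/n$.

#### 3.3.2 Computation

Proposition 3.1 holds simultaneously for all partitions. One may therefore run any fast clustering method on the same data and try to certify its output. If this succeeds, the number of parts is a valid lower confidence bound on $K$. We do not claim that the rate (1) can be attained in polynomial time.

## 4 Optimality

In this section and in Appendix A.4, $K$ denotes an upper bound on the number of clusters. Let $\mathcal C(n,K,\varepsilon,T)$ be the class of BMCs on $[n]$ with at most $K$ clusters and

$$\min_i\alpha_i\ge\frac1{100K},\qquad \Pi_*\ge\frac1{100n},\qquad\Delta\ge\varepsilon,\qquad t_{\rm mix}\le T.$$

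Let $\ell^{\rm count}_\delta$ be the smallest $\ell$ for which some estimator returns the number of clusters with probability at least $1-\delta$ on every chain in this class. Define $\ell^{\rm exact}$ in the same way for returning the partition itself with probability at least $3/4$. Write

$$\Psi(u,v)=\frac{u+K\sqrt u}{\varepsilon^2}+\frac{K^{4/3}v^{1/3}}{\varepsilon^{4/3}}.$$

There are absolute constants $c,C,\varepsilon_0,n_0>0$ such that the next two theorems hold for all $0<\varepsilon\le\varepsilon_0$ and all integers $n\ge n_0$, $8\le K\le n$, and $T\ge10$.

**Theorem 4.1 (Counting).** *Let $0<\delta\le1/4$, $\Lambda=n\ln K+K\ln(1/\delta)$, and $\Lambda'=n+K\ln(K/\delta)$. Then*

$$c\Big[\Psi(\Lambda,\Lambda')+TK\ln\frac K\delta\Big]\le\ell^{\rm count}_\delta\le C\Big[\Psi(\Lambda,\Lambda)+TK\ln\frac K\delta\Big].$$

The two sides agree up to constants if $K\le\sqrt\Lambda/\varepsilon^2$, if $K\ge n/2$, or if $\delta\le K^{-n/K}$. Otherwise they differ by a factor of order at most $(\ln K)^{1/3}$, and we leave that gap open.

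**Theorem 4.2 (Exact recovery with an unknown number of clusters).**

$$c\big[\Psi(n\ln n,n\ln n)+TK\ln K\big]\le\ell^{\rm exact}\le C\big[\Psi(n\ln n,n\ln n)+TK\ln K\big].$$

*Proof of the upper bounds.* On the class, $\pi_*\ge10^{-4}/K$, and so

$$J\ge\frac cn\min\Big\{\ell\varepsilon^2,\ \frac{\ell^2\varepsilon^4}{K^2},\ \frac{\ell^3\varepsilon^4}{K^4}\Big\}.$$

For counting, run Algorithm 2 with $\delta/2$ and apply Theorem 3.2 with $m=\lceil n/(100K)\rceil$, for which $L_m\le C\Lambda/n$. For exact recovery, take $\delta=1/8$ and $m=1$, for which $L_m\le C\ln n$. ∎

The lower bounds are proved in Appendix A.4. They hold even for estimators that know the parameters of the class, which Algorithm 2 does not use.

## References

[1] T. van Vuren, T. Cronk, J. Sanders. Estimating the number of clusters of a Block Markov Chain. arXiv:2407.18287, 2024.

[2] J. Sanders, A. Proutière, S.-Y. Yun. Clustering in Block Markov Chains. *Ann. Statist.* 48, 2020.

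[3] A. Zhang, M. Wang. Spectral state compression of Markov processes. *IEEE Trans. Inf. Theory* 66, 2020.

[4] Q. Huang, S. Kakade, W. Kong, G. Valiant. Recovering structured probability matrices. *ITCS*, 2018.

[5] J. Jin, Z. T. Ke, S. Luo, M. Wang. Optimal estimation of the number of communities. arXiv:2009.09177, 2020.

[6] J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[7] B. Even, C. Giraud, N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

[8] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

[9] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[10] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.

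[11] P. R. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023.

[12] G. Kumar, Y. Pote, J. Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376, 2025.

[13] D. Donoho. One-sided inference about functionals of a density. *Ann. Statist.* 16, 1988.

[14] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.

[15] K.-M. Chung, H. Lam, Z. Liu, M. Mitzenmacher. Chernoff–Hoeffding bounds for Markov chains: generalized and simplified. *STACS*, 2012.

[16] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[17] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Remaining proofs

### A.1 Analyzing the classifier in Algorithm 1

**Lemma A.1.** *Let $q,q'$ be distributions on $[K]$ with $\|q-q'\|_1\ge\Delta$. Let $A,A'$ be the count vectors of independent samples of size $D$ from $q$ and $q'$. Put*

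$$G=\sum_k(q_k-q_k')\operatorname{sign}(A_k-A_k'),\qquad g_D=\min\{\Delta,\ \Delta^2\sqrt{D/K},\ \Delta^2D/K\}.$$

*Then $\mathbb P[G<g_D/104]\le2\exp(-cDg_D^2)$.*

*Proof.* Write $\eta_k=|q_k-q_k'|$ and $w_k=q_k+q_k'$, and ignore coordinates with $\eta_k=0$. Fix $k$, drop it from the notation, and suppose by symmetry that $q>q'$. Then $S=A-A'$ is a sum of $D$ i.i.d. variables in $\{-1,0,1\}$. These equal $\pm1$ with probabilities $a_\pm$, where $a_+-a_-=\eta$ and $a_++a_-\le w$.

*The mean.* Since $\mathbb P[S=j]\ge\mathbb P[S=-j]$ for $j>0$, we have for every $t$ that

$$\mathbb E\operatorname{sign}S\ge\mathbb E\sin(tS)=\operatorname{Im}\phi^D,\qquad \phi=1-(a_++a_-)(1-\cos t)+\mathrm i\,\eta\sin t.$$

Take $t=\frac12\min\{1,(Dw)^{-1/2},(D\eta)^{-1}\}$. Then $\operatorname{Re}\phi\ge1-1/(8D)$, so $|\phi|^D\ge7/8$ and $\frac45D\eta t\le D\arg\phi\le\frac47$. This gives $\mathbb E\operatorname{sign}S\ge D\eta t/2$, and therefore

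$$\mathbb EG\ge\frac14\sum_k\min\big\{D\eta_k^2,\ \eta_k^2\sqrt{D/w_k},\ \eta_k\big\}.$$

Group the indices according to which term attains the minimum. In one of the three groups, $\sum\eta_k\ge\Delta/3$. Cauchy–Schwarz and $\sum_k\sqrt{w_k}\le\sqrt{2K}$ then yield $\mathbb EG\ge g_D/52$.

*Concentration.* Chernoff's bound gives

$$\mathbb P[S\le0]\le\big(1-(\sqrt{a_+}-\sqrt{a_-})^2\big)^D\le e^{-D\eta^2/(2w)}.$$

Thus $U=\eta(1-\operatorname{sign}S)\in[0,2\eta]$ satisfies $\mathbb E\exp(DU^2/(8w))\le2$. The centered $k$th term of $G$ is consequently sub-Gaussian with variance proxy $Cw_k/D$.

Multinomial vectors are negatively associated. This property is preserved by negation, by independent unions, and by increasing functions of disjoint sets of coordinates [14]. Hence the signs are negatively associated, and the moment generating function of the sum over $\{k:q_k>q_k'\}$ is at most the product of those of its terms. The same holds for the sum over the remaining indices. Both sums thus have variance proxy $2C/D$, and the claim follows. ∎

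### A.2 Proof of Proposition 3.1

For a partition $\tau$, choose for each cluster $i$ a part $\mathcal W_{\varphi(i)}$ that contains the most states of $\mathcal V_i$. Call the states in $\bigcup_i(\mathcal V_i\setminus\mathcal W_{\varphi(i)})$ *strays*. Fix $s\ge m$. Let $\mathcal T_{m,s}$ be the set of partitions with exactly $s$ strays and at least $K$ parts, all of size at least $m$.

*Counting partitions.* Such a partition has $k$ parts, where $K\le k\le n/m$. If $\varphi$ takes $K-u$ values, then at least $u$ parts consist entirely of strays, so $u\le s$. The equivalence relation that $\varphi$ induces on $[K]$ is therefore generated by a list of $s$ pairs, trivial pairs being allowed. The partition is determined by this relation, the set of strays, and the labels of the strays. Hence

$$|\mathcal T_{m,s}|\le K^{2s}\binom ns(n/m)^s\le e^s(n/m)^{4s}. \tag{4}$$

*One fixed partition.* Fix $\tau\in\mathcal T_{m,s}$. Within each cluster, take a maximal family of disjoint pairs whose two states lie in different parts. The unmatched states of that cluster all lie in one part, so the families together contain at least $s/2$ pairs. Keep $\mu=\lceil s/2\rceil$ of them.

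We claim that each of the three tests succeeds on any $j$ specified pairs with probability at most $(2e^{-L_m})^j$.

- For the forward test, condition on $X_0,\dots,X_h$. This fixes $d$ and the classifiers. Generate the second half from stacks, using (F2). For two states in the same cluster, the sum in (2), evaluated on the stacks, has mean zero and consists of $2d$ independent terms in $[-1,1]$. By Hoeffding's inequality, (2) has probability at most $e^{-L_m}$. Disjoint pairs use independent stacks.
- For the backward test, apply the same argument using (F3).
- For the frequency test, condition on $(Y_t)$ and on the times at which each pair is visited. By (F1), independent fair coins decide which member is visited. Hoeffding's inequality gives the bound $2e^{-L_m}$, independently across pairs.

If $\tau$ is $m$-certified, then at most $m/4\le\mu/2$ of the pairs are confused, so one test succeeds on at least $\mu/6$ of them. This has probability at most

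$$3\cdot2^\mu(2e^{-L_m})^{\mu/6}\le3\cdot4^se^{-sL_m/12}\le3\delta\cdot4^s(en/m)^{-4s}.$$

*Conclusion.* Multiply by (4) and sum over $1\le m\le s$ and over $s$. The result is at most $3\delta\sum_{s\ge1}s(4e^{-3})^s<\delta$.

Outside an event of this probability, every $m$-certified partition with at least $K$ parts has fewer than $m$ strays. Each of its parts then contains a state that is not a stray. So $\varphi$ is surjective, and hence bijective. After relabeling by $\varphi$, only the strays are misclassified. ∎

### A.3 Proof of Theorem 3.2

By Proposition 3.1, it suffices to show that $\sigma$ is $m$-certified with probability at least $1-\delta$. Since $\pi_*\ge m\Pi_*$ and $K\le n/m$, condition (3) implies

$$J\ge C_0\ln(en/m)\ge C_0\ln(eK),\qquad \ell\pi_*g^2\ge mJ\ge C_0\ln(eK/\delta). \tag{5}$$

We will exclude ten events, each of probability at most $\delta/10$ when $C_0$ is large.

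**Visits to clusters.** For a stationary chain, the number of visits in $h$ steps to a set of mass $a$ lies in $[ha/2,3ha/2]$ except with probability $C\exp(-cha/t_{\rm mix})$ [15]. By (3), we may assume that this holds for every cluster in each of the time windows $[0,h)$, $[h,\ell)$, $(0,h]$ and $(h,\ell]$. This is our only use of mixing.

On this event, in both time directions,

$$\ell\pi_*/8<D\le3\ell\pi_*/4,\qquad h\Pi_*/24\le d\le h\Pi_*/4 .$$

For the lower bound on $d$ we used that $\ell\Pi_*\ge J/4$ is large.

**Classifiers.** There are at most three possible values of $D$. Apply Lemma A.1 to the stacks of the chain $(Y_t)$ for each of them, and note that $g_D\ge g/8$. By (5) and a union bound, we may assume that

$$\langle f_{i,j},p_i-p_j\rangle\ge c_1g\quad\text{whenever }\|p_i-p_j\|_1\ge\Delta, \tag{6}$$

where $c_1=1/832$. We may assume the same for the reversed trajectory.

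**Relative frequencies.** Let $\theta_k=|\{0\le t<\ell:Y_t=k\}|/(\ell\pi_k)$, which lies in $[1/2,3/2]$, and put $\omega_i=\sum_kp^*_{i,k}\theta_k$. Then $\omega_i\in[1/2,3/2]$, and

$$|\ln\omega_i-\ln\omega_j|\le2|\omega_i-\omega_j|\le\|p_i^*-p_j^*\|_1. \tag{7}$$

Moreover, $\sum_{t=1}^\ell p_{Y_{t-1},i}=\ell\pi_i\omega_i$. This sum is the compensator of $\sum_{t=1}^\ell\mathbb 1\{Y_t=i\}$, and it bounds the predictable variation of the associated martingale.

Freedman's inequality [16] states that a martingale with increments bounded by one deviates by $a$, while having predictable variation at most $v$, with probability at most $2e^{-a^2/(2(v+a))}$. Take $a=\Delta\ell\pi_i/40$ and $v=3\ell\pi_i/2$. By (5) and (F1), we may assume that

$$\nu_x:=\mathbb E[N_x\mid (Y_t)]\in[1-\Delta/20,\,1+\Delta/20]\cdot\ell\,\Pi_x\,\omega_{\sigma(x)}\quad\text{for all }x. \tag{8}$$

**Bad states.** Call $x\in\mathcal V_i$ *bad* if one of the following six conditions holds:

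- (i) it is visited fewer than $h\Pi_*/4$ times during $[h,\ell)$;
- (ii) for some $j$, its second-half stack satisfies $\big|\frac1d\sum_{s\le d}f_{i,j}(\sigma(Z_{x,s}))-\langle f_{i,j},p_i\rangle\big|>c_1g/4$;
- (iii), (iv) the same two conditions for the reversed trajectory;
- (v) $N_x>(1+\Delta/20)\nu_x$;
- (vi) $N_x<(1-\Delta/20)\nu_x$.

Fix one condition and a set of $b$ states. The probability that the preceding events hold and all $b$ states satisfy the condition is at most $e^{-cJb}$, for the following reasons.

For (ii), condition on the first half of the trajectory. The stacks are independent, and Hoeffding's inequality gives probability at most $2Ke^{-cdg^2}$ per state. The factor $2K$ is absorbed using (5). Condition (iv) is symmetric.

For the other four, condition on $(Y_t)$. By (F1), the total number of visits to the $b$ states is a sum of independent Bernoulli variables with mean at least $cb\ell\Pi_*$. The event requires a relative deviation of at least $\Delta/20\ge g/20$, so Chernoff's bound applies.

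Now take $b=\lceil m/24\rceil$. By (5),

$$\binom nbe^{-cJb}\le(24en/m)^be^{-cJb}\le\delta/10.$$

We may thus assume that at most $6(b-1)<m/4$ states are bad.

**Confused pairs.** Let $x\in\mathcal V_i$ and $y\in\mathcal V_j$, with $i\ne j$, both not be bad. If $\|p_i-p_j\|_1\ge\Delta$, then by (6) the sum in (2) is at least $c_1gd/2$. This exceeds $2\sqrt{dL_m}$ by (3), so the forward test succeeds. Likewise, the backward test succeeds if $\|p_i^*-p_j^*\|_1\ge\Delta$.

In the remaining case, $|r_i-r_j|/(r_i+r_j)\ge\Delta$. Then $\Delta<1$ and $|\ln(\Pi_x/\Pi_y)|\ge2\Delta$. By (7) and (8),

$$|\ln(N_x/N_y)|\ge2\Delta-\Delta-4\Delta/19\ge\Delta/2 .$$

Hence

$$\frac{(N_x-N_y)^2}{N_x+N_y}\ge(N_x+N_y)\tanh^2(\Delta/4)\ge cJ>2L_m,$$

and the frequency test succeeds.

Every confused pair therefore contains a bad state, so $\sigma$ is $m$-certified. ∎

### A.4 Proof of the lower bounds in Theorems 4.1 and 4.2

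The mixing term is treated in Section A.4.5. For the rest, put $\zeta=\ln(1/\delta)$. Up to constants, $\Psi(\Lambda,\Lambda')$ is the largest of

$$
\begin{aligned}
&\ell_1=\frac{n\ln K}{\varepsilon^2},&&\ell_2=\frac{K\sqrt{n\ln K}}{\varepsilon^2},&&\ell_3=\frac{K^{4/3}n^{1/3}}{\varepsilon^{4/3}},&&\ell_4=\frac{K^{5/3}(\ln K)^{1/3}}{\varepsilon^{4/3}},\\
&\ell_5=\frac{K\zeta}{\varepsilon^2},&&\ell_6=\frac{K\sqrt{K\zeta}}{\varepsilon^2},&&\ell_7=\frac{K^{5/3}\zeta^{1/3}}{\varepsilon^{4/3}}.
\end{aligned}
$$

For Theorem 4.2 we take $\delta=1/4$, and the list is

$$\ell_8=\frac{n\ln n}{\varepsilon^2},\qquad\ell_9=\frac{K\sqrt{n\ln n}}{\varepsilon^2},\qquad\ell_{10}=\frac{K^{4/3}(n\ln n)^{1/3}}{\varepsilon^{4/3}}.$$

"Case $i$" means that $\ell_i$ is the largest term in its list. We then show that $\ell=\lceil c_0\ell_i\rceil$ does not suffice. We first choose $c_0$ small, then $\varepsilon_0\le1/16$ small, and finally $n_0$ large. We use the following observations.

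- In Cases 1–4 it is enough to rule out error probability $1/4$.
- In Cases 5–7, $\zeta\ge\max\{n/K,\ln K\}$, so $\delta\le n^{-1/2}$.
- In Cases 2 and 9, $K\ge\sqrt n$.
- In Cases 3, 4, 7 and 10, $\ell_i^3=K^2(K\sqrt v/\varepsilon^2)^2$ for a value $v$ with $K\sqrt v/\varepsilon^2\le\ell_i$. Hence $n\le\ell_i\le K^2$.
- In all cases, $\ell/K\ge c_0\ln(K/\delta)/(2\varepsilon^2)$. Any probability of the form $CK^2e^{-c\ell/K}$ is therefore at most $\delta/10$.

#### A.4.1 Reduction to Poisson matrices

Split $[n]$ into sets $\mathcal A,\mathcal B$ of sizes $n_A=\lfloor n/2\rfloor$ and $n_B=\lceil n/2\rceil$. Fix a known partition of $\mathcal B$ into *cells*. Let $w$ be a positive matrix on $\mathcal A\times\mathcal B$ with total weight at least $2\ell$. Let $F$ be its normalization to a probability distribution, with marginals $F_A,F_B$. Define a chain as follows:

- From $x\in\mathcal A$, move to $y$ with probability $F(x,y)/F_A(x)$.
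- From $y\in\mathcal B$, move with probability $1/2$ to a sample from $F_A$, and otherwise to a uniform state in the cell of $y$.

Suppose that $w$ is constant on the blocks of a partition of $\mathcal A$ and a partition of $\mathcal B$ that refines the cells. Then the chain is a BMC with these parts as clusters. Its stationary distribution is $F_A/3$ on $\mathcal A$ and $(F_B+\bar F_B)/3$ on $\mathcal B$, where $\bar F_B$ is the average of $F_B$ over each cell. Every row of $P^2$ dominates $F_A/4$, so $t_{\rm mix}\le10$.

Clusters on different sides, or in different cells, have outgoing rows at $\ell_1$-distance at least $1$. To separate other clusters we put $\eta=8\varepsilon$ and use, for $a,a'>0$,

$$|a(1+\eta)-a'(1-\eta)|+|a(1-\eta)-a'(1+\eta)|\ge2\eta(a+a'). \tag{9}$$

**Lemma A.2.** *Consider two priors on $w$. Suppose that under each, outside an event of probability $\delta/10$, the chain lies in $\mathcal C(n,K,\varepsilon,T)$ and the quantity to be estimated identifies the prior. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of a matrix whose entries are, given $w$, independent ${\rm Poi}(w_{x,y})$ variables. If $1-d_{\rm TV}(\mathbb P_0,\mathbb P_1)\ge3\delta$, then no estimator based on $\ell$ steps has error at most $\delta$ throughout the class.*

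*Proof.* Except with probability $e^{-\ell/4}\le\delta/10$, the matrix contains at least $\ell$ points. In random order, these are i.i.d. samples from $F$.

A trajectory can be simulated from these samples without knowing $w$. Use a fresh pair $(x,y)$ at each entry into $\mathcal A$. For a stationary start, begin with equal probabilities at $x$, at $y$, or at a uniform state in the cell of $y$.

An estimator with error $\delta$ would thus give a test whose two errors sum to at most $2.4\delta$. This sum is at least $1-d_{\rm TV}(\mathbb P_0,\mathbb P_1)$, a contradiction. ∎

We use the standard inequalities $d_{\rm TV}\le\frac12\sqrt{\chi^2}$ and $1-d_{\rm TV}\ge1/(2(1+\chi^2))$; see [17, Section 2.4]. In Cases 5–7 it therefore suffices to show $1+\chi^2\le\delta^{-1/2}$. In the other cases it suffices to show $d_{\rm TV}\le1/4$.

We also use a *parity argument*. Suppose that each of $G$ independent components has law $\mu_0$ or $\mu_1$ according to a bit. The mixtures over even and over odd bit vectors differ by $2^{1-G}(\mu_0-\mu_1)^{\otimes G}$. Their distance is thus

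$$d_{\rm TV}(\mu_0,\mu_1)^G\le\exp\Big(-\frac{G}{2(1+\chi^2(\mu_1\|\mu_0))}\Big). \tag{10}$$

#### A.4.2 Hiding all clusters: Case 1

Let $H$ be a Hadamard matrix of order $k$. Give each $x\in\mathcal A$ and $y\in\mathcal B$ an independent uniform label, $(u_x,a_x)$ or $(v_y,b_y)$ respectively, in $\{\pm1\}\times[k]$. Call $S_{x,y}=u_xv_yH_{a_x,b_y}$ the sign matrix *generated by* $H$.

**Lemma A.3.** *There is $c_2>0$ such that the following holds for large $n$. If $S$ is generated by a Hadamard matrix of order $q\le n$, and $0\le n\gamma\le c_2\ln(2q)$, then $\mathbb E\prod_{x,y}(1+\gamma S_{x,y})\le1.01$.*

*Proof.* Put $s=n\gamma$ and $\beta=\operatorname{artanh}\gamma\le2\gamma$. Then $1+\gamma z=e^{\beta z}/\cosh\beta$ for $z=\pm1$.

Condition on $(a_x)$ and $(b_y)$. Let $\Gamma$ be a submatrix of $(H_{a_x,b_y})$ with $\nu$ entries and $\beta^2\|\Gamma\|^2\le1/2$. Applying $\cosh z\le e^{z^2/2}$ twice lets us replace $u,v$ by standard Gaussian vectors, so

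$$\mathbb E\,e^{\beta u^\intercal\Gamma v}\le\det(I-\beta^2\Gamma^\intercal\Gamma)^{-1/2}\le\exp\big(\tfrac12\beta^2\nu+\tfrac12\beta^4\nu\|\Gamma\|^2\big).$$

Since $\ln\cosh\beta\ge\beta^2/2-\beta^4/12$, the product over the entries of $\Gamma$ has conditional mean at most

$$\exp(\beta^4n^2\|\Gamma\|^2). \tag{11}$$

If $s\le1/10$, apply (11) to the whole matrix, whose norm is at most $n$. This proves the claim. Otherwise, by taking $c_2$ small, we may assume that $q$ is large and that $s\le\frac16\ln q$.

Call a row $x$ *crowded* if more than $nq^{-2/3}$ rows share the value $a_x$, and likewise for columns. Let $U,U'$ be the numbers of crowded rows and columns. The factors that involve them have product at most $e^{s(U+U')}$. The remaining submatrix has norm at most $\sqrt q\cdot nq^{-2/3}$, so (11) is at most $\exp(16s^4q^{-1/3})$.

If $U=j\ge1$, then some $j$ rows use at most $t=\lfloor jq^{2/3}/n\rfloor$ values. Because $q^{2/3}\ln q\le n$,

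$$\mathbb P[U=j]\le\binom njq^t(t/q)^j\le(e^2q^{-1/3})^j .$$

The same bound holds for $U'$, which is independent of $U$. The full expectation is therefore at most $\exp(16s^4q^{-1/3})(1-e^2q^{-1/6})^{-2}\le1.01$. ∎

Use a single cell and set $w_{x,y}=\mu(1+\eta S_{x,y})$, with $\mu=4\ell/(n_An_B)$. The two priors use $k=k_0$ and $k=k_0/2$, where $k_0$ is the largest power of two not exceeding $\min\{K/4,\sqrt n\}$.

*Membership in the class.* With probability $1-o(1)$, every label receives at least half its expected share on each side. There are then $4k$ clusters, and the conditions on $\alpha$ and $\Pi_*$ hold.

By orthogonality, two rows of $S$ with different labels show each of the patterns $(+,-)$ and $(-,+)$ in at least $n_B/8$ columns. The analogous statement holds for columns. The outgoing probabilities of $x\in\mathcal A$ have the form $a(1+\eta S_{x,y})$ with $a\ge1/(2n_B)$. The reversed probabilities from $y\in\mathcal B$ into $\mathcal A$ have this form with $a\ge1/(3n_A)$. Thus (9) gives $\Delta\ge\eta/6\ge\varepsilon$.

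*Indistinguishability.* Let $\nu_\pm={\rm Poi}(\mu(1\pm\eta))$, and let $\mathbb Q$ have i.i.d. entries with law $\bar\nu=(\nu_++\nu_-)/2$. Write $d\nu_\pm/d\bar\nu=1\pm\phi$. Then

$$\gamma:=\mathbb E_{\bar\nu}\phi^2\le\sum_j\Big(\sqrt{\nu_+(j)}-\sqrt{\nu_-(j)}\Big)^2\le2\mu\eta^2 .$$

For either prior, the divergence from $\mathbb Q$ satisfies

$$1+\chi^2=\mathbb E\prod_{x,y}(1+\gamma S_{x,y}S'_{x,y}),$$

where $S'$ is an independent copy of $S$. The entrywise product of $S$ and $S'$ is generated by $H\otimes H$, of order $q=k^2\le n$. Also, $n\gamma\le Cc_0\ln K\le c_2\ln(2q)$. By Lemma A.3, both laws are within distance $0.05$ of $\mathbb Q$. This settles Case 1.

#### A.4.3 Hiding one cluster: Cases 2, 5, 6, 8 and 9

From now on, use $k=2\lfloor K/8\rfloor$ cells of nearly equal size, each of which is a cluster. We specify the total weight $w_{x,b}$ from state $x$ to cell $b$, and spread it evenly over the cell. The counts per cell are then sufficient statistics. Put $m=\lceil n/(100K)\rceil+1$, so that $2\le m\le3n/K$.

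Let $\xi\in\{\pm1\}^k$ satisfy $\xi_{2j}=-\xi_{2j-1}$ for all $j$. For $\mathcal S\subset\mathcal A$, set

$$w_{x,b}=\lambda(1+\varepsilon\xi_b\mathbb 1\{x\in\mathcal S\}),\qquad\lambda=\frac{2\ell}{n_Ak}.$$

The choices $\mathcal S=\emptyset$ and $|\mathcal S|=m$ give chains in the class with $k+1$ and $k+2$ clusters. We compare them using the following identity: the likelihood ratios of ${\rm Poi}(a)$ and ${\rm Poi}(a')$ with respect to ${\rm Poi}(\lambda)$ have inner product $\exp((a-\lambda)(a'-\lambda)/\lambda)$.

*Case 5.* For fixed $\mathcal S$ and $\xi$,

$$1+\chi^2=\exp(\lambda\varepsilon^2mk)\le\exp(C\ell\varepsilon^2/K)\le\delta^{-1/2}.$$

*Case 6.* For fixed $\mathcal S$ and uniformly random $\xi$,

$$1+\chi^2=\mathbb E\,e^{\lambda\varepsilon^2m\langle\xi,\xi'\rangle}\le e^{\lambda^2\varepsilon^4km^2}\le e^{C\ell^2\varepsilon^4/K^3}\le\delta^{-1/2}.$$

*Cases 2 and 9.* Let $\mathcal S$ also be uniformly random. Here $m\le\sqrt n/50$ and $\lambda^2\varepsilon^4km\le\frac18\ln n$. Hence

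$$1+\chi^2\le\mathbb E\,e^{\lambda^2\varepsilon^4k|\mathcal S\cap\mathcal S'|^2}\le1+\sum_{j=1}^m\Big(\frac{em^2n^{j/(8m)}}{j\,n_A}\Big)^j .$$

The expression in parentheses is log-convex in $j$. At $j=m$ it is $o(1)$. At $j=1$ it is $o(1)$ if $m<\ln n$, and at most $1/100$ otherwise. Thus $\chi^2\le1/99$.

*Case 8.* Fix $\xi$. Let $\mathcal S$ contain one fixed quarter of $\mathcal A$ and avoid another. Each of the remaining states, of which there are at least $n/5$, belongs to $\mathcal S$ according to a bit. These chains are in the class, and the partition determines the bits. For one state, $1+\chi^2=e^{\lambda\varepsilon^2k}\le\sqrt n$. The distance (10) is therefore $o(1)$.

#### A.4.4 Masking a split by frequent transitions: Cases 3, 4, 7 and 10

Keep $k$ and $m$ as above. Take $G=\lfloor K/24\rfloor$ disjoint *groups* of $2m$ states in $\mathcal A$. The remainder $\mathcal A_0$ has at least $n/5$ states. Put

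$$\lambda=\frac{20m\ell}{nk},\qquad D=k\lambda\ge\frac{\ell}{5K}.$$

Since $\ell_i\le K^2$, we have $\lambda\le C\ell/K^2\le1/100$. States in $\mathcal A_0$ give weight $\lambda/(2m)$ to each cell, which already makes the total weight at least $2\ell$.

Each group carries a vector $u$. The group is either *whole*, with $u=0$, or *split*, with $u\in\{\pm1\}^{2m}$ summing to zero. Independently for each group and cell $b$, declare the cell *heavy* with probability $\lambda$ and *light* otherwise, and draw a fair sign $\xi_b$. For $x$ in the group, set

$$2m\,w_{x,b}=\begin{cases}1&\text{if $b$ is heavy},\\ \lambda(1+\eta\,\xi_bu_x)&\text{if $b$ is light}.\end{cases}$$

*Membership in the class.* Let $\mathcal H_j$ be the set of heavy cells of group $j$. Except with probability $CK^2e^{-cD}$, the following hold for all $j\ne j'$: $|\mathcal H_j|\le2D$, $|\mathcal H_j\setminus\mathcal H_{j'}|\ge D/2$, and each sign occurs on at least $k/4$ light cells of group $j$.

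All row sums of $2m\,w$ then lie in $[D/2,4D]$. Each row gives each cell probability at least $1/(8k)$, and so $\Pi_*\ge1/(12n)$.

A state of group $j$ moves into $\mathcal H_j\setminus\mathcal H_{j'}$ with probability at least $1/8$. A state of group $j'$ or of $\mathcal A_0$ does so with probability at most $6\lambda$. By (9), the two halves of a split group are at distance at least $\eta/4$. The chain is thus in the class, and its number of clusters is $k+1+G$ plus the number of split groups.

*One group and one cell.* Given the vectors $u$, the data for different group–cell pairs are independent. For one pair, the total count $j$ has law

$$Q=\lambda\,{\rm Poi}(1)+(1-\lambda)\,{\rm Poi}(\lambda),$$

regardless of $u$. Given $j$, the cell is light with probability $\theta_j\le e\lambda^{j-1}$.

List the origins $x_1,\dots,x_j$ of the counts in random order. For a whole group they are i.i.d. uniform. Relative to this, a split $u$ has likelihood ratio

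$$R_u=1-\theta_j+\theta_j\,\mathbb E_\xi\prod_{t=1}^j(1+\eta\,\xi\,u_{x_t}).$$

Note that $R_u=1$ for $j\le1$, and $R_u\ge1-e\lambda\ge1/2$ for $j\ge2$. For two splits, put $z=\langle u,u'\rangle/(2m)$. Expanding the products and using that $u$ and $u'$ sum to zero gives

$$\mathbb E[R_uR_{u'}]=1+\psi(z),\qquad\psi(z)=\sum_{j\ge2}Q(j)\theta_j^2\sum_{i\ge2\text{ even}}\binom ji(\eta^2z)^i .$$

The function $\psi$ is convex and satisfies $\psi(z)\le z^2\psi'(1)$ on $[-1,1]$. Since $Q(j)\theta_j^2\le e\lambda^{2j-1}/j!$,

$$\kappa:=k\psi'(1)\le Ck\lambda^3\varepsilon^4\le C\ell^3\varepsilon^4/K^5 . \tag{12}$$

*Case 3.* Compare all groups being whole with the first group being split uniformly at random. By Hoeffding's bound for sampling without replacement, the overlap of two independent splits satisfies $\mathbb Ee^{tz}\le e^{t^2/(2m)}$. Integrating over a Gaussian $t$ gives

$$1+\chi^2=\mathbb E(1+\psi(z))^k\le\mathbb Ee^{\kappa z^2}\le(1-2\kappa/m)^{-1/2}.$$

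By (12), $\kappa\le m/100$, so $d_{\rm TV}\le1/4$.

*Case 7.* Use a fixed split of the first group. Then $1+\chi^2\le e^\kappa\le\delta^{-1/2}$.

*Case 4.* Let a bit decide whether each group is whole or has a fixed split. The number of clusters determines the parity of the bits. For one group, $1+\chi^2\le e^\kappa\le\sqrt K$. Since $K\ge\sqrt n$, the distance (10) is $o(1)$.

*Case 10.* Let a bit choose, for each group, between two fixed splits $u,u'$ that differ by exchanging two states. Because $m\ge2$, these define different partitions. Their overlap is $z=1-2/m$. For one cell, the $\chi^2$-divergence between them is at most

$$2\,\mathbb E(R_u-R_{u'})^2=4\big(\psi(1)-\psi(z)\big)\le8\psi'(1)/m .$$

For one group, $1+\chi^2\le e^{8\kappa/m}\le\sqrt K$, by (12) and $K\ge\sqrt n$. Again (10) is $o(1)$.

#### A.4.5 The mixing term

Let $G=\lfloor K/2\rfloor\ge4$. Divide $[n]$ into $2G$ sets of nearly equal size, called halves, and pair them into $G$ groups. Independent fair coins declare each group whole or split.

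At each step, with probability $2/T$, the chain *jumps* to a uniform state of a uniformly chosen group. Otherwise it moves to a uniform state of its current group, if that group is whole, or of its current half, if it is split. The jump distribution is stationary, $t_{\rm mix}\le T$, and $\Delta\ge1$. All these chains are thus in the class.

Given the trajectory, the coins of unvisited groups remain independent and fair. Every estimator of the number of clusters therefore has average error at least $\frac12\mathbb P[\text{some group is unvisited}]$.

Suppose that $\ell\le c_0TK\ln K$. With probability at least $0.9$, there are at most $\frac1{10}G\ln G$ jumps. By negative association of multinomial counts, the initial state and these jumps reach all groups with probability at most

$$\exp\big(-G(1-1/G)^{1+\frac1{10}G\ln G}\big)\le0.1 .$$

The error is then at least $0.4$.

Suppose instead that $\ell\le c_0TK\ln(1/\delta)$. The first group is unvisited with probability

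$$(1-1/G)\big(1-2/(TG)\big)^\ell\ge\tfrac34\delta^{1/4}>2\delta ,$$

so the error exceeds $\delta$.

Together, these two bounds give the term $TK\ln(K/\delta)$ in Theorem 4.1. Since exact recovery also determines the number of clusters, they give the mixing term in Theorem 4.2 as well. This completes the proofs of both theorems. ∎
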